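# A Sharp Dilogarithm Bound for the Low Rank Approximations in LSQR under Regular Singular Value Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** At iteration $k$, LSQR replaces the matrix $A$ of a discrete ill-posed problem by a rank $k$ approximation generated by Lanczos bidiagonalization. The known estimates for its error $\gamma_k$ involve the ratio $c_k$ of the largest trailing to the smallest leading SVD coefficient of the right-hand side. We determine how far they can be improved. For simple singular values $\sigma_j$, we characterize exactly the worst case of $\gamma_k$ for given $c_k$. If the sequence $1/\sigma_j$ is convex and log-concave, we derive an explicit bound in terms of the dilogarithm, independent of $k$ and of the matrix size. It gives $\gamma_k<3.5489\ldots\sigma_{k+1}$ whenever $c_k\le1$, and this constant is optimal for the class. For $\sigma_j=\mathrm e^{-\alpha j}$, the worst case of $\gamma_k/\sigma_{k+1}$ over all sizes and iterations grows like $\exp\sqrt{\alpha\log c_k}$, whereas the best earlier bound is linear in $c_k$. For $\sigma_j=j^{-\alpha}$, we find the limit of the worst case for large $k$ and much larger matrices, with subexponential size if $\alpha\le1/2$. For both models, we obtain the sharp small-noise rates under Gaussian white noise, without a Picard condition, for matrix sizes that grow slowly as the noise decreases.

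## 1. Introduction

Consider the discrete ill-posed problem
$$
\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n,\qquad b=\hat b+e,
$$
where $\|\cdot\|$ is the 2-norm, $\hat b$ is the exact right-hand side and $e$ is noise. Let $(\sigma_j,u_j,v_j)$ be the singular triplets of $A$, and write
$$
\lambda_j=\sigma_j^2,\qquad b_j=u_j^Tb,\qquad j=1,\dots,n.
$$
We assume throughout that $\sigma_1>\cdots>\sigma_n>0$ and that all the $b_j$ are nonzero. The latter holds almost surely for Gaussian white noise.

The standard models are $\sigma_j=\mathrm e^{-\alpha j}$ for severely ill-posed problems, and $\sigma_j=j^{-\alpha}$ for moderately ($\alpha>1$) and mildly ($0<\alpha\le1$) ill-posed ones. The discrete Picard condition is usually modelled by $|u_j^T\hat b|=\sigma_j^{1+\beta}$ with $\beta>0$; see [3].

LSQR [9] runs $k$ steps of Lanczos bidiagonalization started with $b$. It then solves the problem in which $A$ is replaced by the resulting rank $k$ matrix $P_{k+1}B_kQ_k^T$. The error
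$$
\gamma_k=\|A-P_{k+1}B_kQ_k^T\|,\qquad 1\le k<n,
$$
is at least $\sigma_{k+1}$, the error of the truncated SVD. Huang and Jia [4, Theorems 2.2 and 2.4] proved that
$$
\alpha_{k+1}\le\gamma_k\le\sigma_{k+1}+\sigma_1\|\sin\Theta_k\|. \tag{1.1}
$$
Here $\alpha_{k+1}$ is the next diagonal entry of the bidiagonal matrix, and $\Theta_k$ collects the angles between the Krylov subspace and $\mathrm{span}\{v_1,\dots,v_k\}$. Their estimate for $\|\tan\Theta_k\|$ is proportional to
$$
c_k=\frac{\max_{k<j\le n}|b_j|}{\min_{1\le i\le k}|b_i|},
$$
a factor that they regard as unavoidable [4, Remark 2.1]. Their experiments show $\gamma_k\approx\sigma_{k+1}$, and they ask for a substantially better bound than (1.1).

The best such bound known to us is due to Jia [6, Theorem 3.2], who builds on his estimates in [5]. It has the form $\gamma_k\le\sqrt{1+\chi_k^2}\,\sigma_{k+1}$, with an estimate for $\chi_k$ that is linear in $c_k$. For $\sigma_j=j^{-\alpha}$, that estimate also contains the value at zero of a Lagrange polynomial, which grows exponentially in $k$ for every fixed $\alpha$; see Remark 3.1.

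Meyer, Musco and Musco [8] prove that a Krylov method with a single Gaussian starting vector yields nearly optimal rank $k$ approximations. Their bounds depend only logarithmically on the quality of the starting vector, but they require more than $k$ steps and therefore do not cover $\gamma_k$. Logarithmic potentials, which appear in our bounds, were used to analyze the Lanczos and CG methods by Kuijlaars [7] and by Beckermann and Kuijlaars [1].

In this paper, we study the best bounds that can be stated in terms of the singular values and $c_k$, namely
$$
\Gamma_k(c)=\sup_{b:\ c_k\le c}\frac{\gamma_k}{\sigma_{k+1}},\qquad
\Gamma_k'(c)=\sup_{b:\ c_k\le c}\frac{\alpha_{k+1}}{\sigma_{k+1}}\le\Gamma_k(c),\qquad c>0.
$$
We first characterize $\Gamma_k(c)$ exactly. Our main estimate involves the function
$$
D(t)=\int_0^t\frac{\log|1-s|}{s}\,ds=-\operatorname{Re}\operatorname{Li}_2(t).
$$
If $1/\sigma_j$ is convex and log-concave, which includes $\mathrm e^{-\alpha j}$ for all $\alpha>0$ and $j^{-\alpha}$ for $\alpha\ge1$, we prove that
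$$
D\!\left(\frac{\gamma_k^2}{\sigma_{k+1}^2}\right)<2\log\frac{\sigma_1}{\sigma_2}\cdot\log^+c_k \tag{1.2}
$$
for all $n$, $k$ and $b$. We construct severely ill-posed problems showing that (1.2) is asymptotically sharp, even for the smaller quantity $\alpha_{k+1}$. We also find the corresponding limit law for $\sigma_j=j^{-\alpha}$, and the sharp small-noise rates for both models when $e$ is white noise and the coefficients of $\hat b$ are only assumed bounded.

Section 2 contains the exact characterization and the proof of (1.2). Section 3 gives the matching lower bounds and the results on power laws and white noise. Section 4 concludes the paper.

We assume exact arithmetic. We write $x_+=\max(x,0)$ and $\log^+x=(\log x)_+$, and we denote by $\|\cdot\|_F$ the Frobenius norm and by $|X|$ the entrywise absolute value of a matrix $X$.

## 2. The worst-case accuracy of the rank $k$ approximations

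Lanczos bidiagonalization with $p_1=b/\|b\|$ produces matrices $Q_k=(q_1,\dots,q_k)$ and $P_{k+1}=(p_1,\dots,p_{k+1})$ with orthonormal columns, and a lower bidiagonal matrix $B_k$, such that
$$
AQ_k=P_{k+1}B_k,\qquad A^TP_{k+1}=Q_kB_k^T+\alpha_{k+1}q_{k+1}e_{k+1}^T .
$$
Here $e_{k+1}$ is the last coordinate vector of $\mathbb R^{k+1}$. The columns of $Q_k$ span
$$
\mathcal K_k=\mathrm{span}\{(A^TA)^lA^Tb:\ 0\le l<k\}.
$$
Hence $\gamma_k=\|A(I-Q_kQ_k^T)\|$ is the maximum of $\|Ax\|$ over unit vectors $x\perp\mathcal K_k$.

We use the description of $\mathcal K_k$ from [4]. Define
$$
L_i(\lambda)=\prod_{l\le k,\ l\ne i}\frac{\lambda_l-\lambda}{\lambda_l-\lambda_i},\qquad
\Delta_{ji}=\frac{\sigma_jb_j}{\sigma_ib_i}L_i(\lambda_j),\qquad i\le k<j .
$$
The vectors $L_i(A^TA)A^Tb/(\sigma_ib_i)=v_i+\sum_{j>k}\Delta_{ji}v_j$ form a basis of $\mathcal K_k$. Therefore the vectors
$$
x_j=v_j-\sum_{i\le k}\Delta_{ji}v_i,\qquad j>k, \tag{2.1}
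$$
form a basis of $\mathcal K_k^\perp$. This requires only $b_1,\dots,b_k\ne0$.

Put
$$
\ell_i=|L_i(0)|=\prod_{l\le k,\ l\ne i}\left|1-\frac{\lambda_i}{\lambda_l}\right|^{-1},\qquad
W(\lambda)=\prod_{l\le k}\left(1-\frac{\lambda}{\lambda_l}\right),\qquad
\tau=\sum_{j>k}\frac{\lambda_j}{\lambda_{k+1}} .
$$
For $j>k$, the sign of $L_i(\lambda_j)$ does not depend on $j$, and
$$
\ell_iW(\lambda_j)\le|L_i(\lambda_j)|\le\ell_i . \tag{2.2}
$$

**Theorem 2.1.** *For $\lambda_{k+1}<t\le\lambda_1$, let $M(t)$ be the $(n-k)\times k$ matrix with entries*
$$
M(t)_{ji}=\left(\frac{(1-t/\lambda_i)_+}{t/\lambda_j-1}\right)^{1/2}|L_i(\lambda_j)|,\qquad i\le k<j .
$$
*For every $c>0$, the equation $c\|M(t)\|=1$ has exactly one root $t_*\in(\lambda_{k+1},\lambda_1)$, and*
$$
\Gamma_k(c)^2=t_*/\lambda_{k+1}.
$$

*Proof.* The entries of $M(t)$ are continuous and nonnegative, and each of them decreases strictly as long as it is positive. Thus $\|M(t)\|$ decreases continuously and strictly from $\infty$ to $0$, which gives the unique root.

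Let $\Lambda_1=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ and $\Lambda_2=\mathrm{diag}(\lambda_{k+1},\dots,\lambda_n)$. For $x=\sum_{j>k}y_jx_j$, we have
$$
\|Ax\|^2-t\|x\|^2=y^T\big(\Delta(\Lambda_1-tI)\Delta^T-(tI-\Lambda_2)\big)y .
$$
So $\gamma_k^2\le t$ if and only if the largest eigenvalue of
$$
H=(tI-\Lambda_2)^{-1/2}\Delta(\Lambda_1-tI)\Delta^T(tI-\Lambda_2)^{-1/2}
$$
is at most one.

Let $X=(tI-\Lambda_2)^{-1/2}\Delta(\Lambda_1-tI)_+^{1/2}$. Then $XX^T-H$ is positive semidefinite, and $|X|\le c_kM(t)$ entrywise. Taking $t=t_*$ shows that $c_k\le c$ implies $\gamma_k^2\le t_*$.

Conversely, fix $t\in(\lambda_{k+1},t_*)$ and $\omega\ge1$, and choose
$$
b_l=\begin{cases}1,&\lambda_l>t,\\ \omega,&\lambda_l\le t\text{ and }l\le k,\\ c,&l>k.\end{cases}
$$
Then $c_k=c$, and $X$ equals $cM(t)$ up to the signs of its columns. As $\omega\to\infty$, the matrix $H$ tends to $XX^T$, whose largest eigenvalue is $c^2\|M(t)\|^2>1$. Hence $\gamma_k^2>t$ for large $\omega$. $\square$

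**Remark 2.1.** For the angles, the factor $c_k$ is indeed unavoidable. The supremum of $\|\tan\Theta_k\|=\|\Delta\|$ under $c_k\le c$ is attained at $b_1=\dots=b_k=1$, $b_{k+1}=\dots=b_n=c$, and it is exactly proportional to $c$.

The estimate for $\gamma_k$ in [6], like the structural bound in [2, Theorem 9.1], involves all the columns of $\Delta$. In $M(t)$, only the columns with $\lambda_i>t$ survive. The remaining columns may be huge, but they only lower the quadratic form above. This is the source of our improvement.

The next lemma gives the two forms in which we use this argument.

**Lemma 2.2.** *(i) If $t=\gamma_k^2>\lambda_{k+1}$, then*
$$
1\le c_k^2\,\frac{\tau\lambda_{k+1}}{t-\lambda_{k+1}}\sum_{i\le k}\left(1-\frac t{\lambda_i}\right)_+\ell_i^2 . \tag{2.3}
$$
*(ii) Let $i\le k<j\le n$ and $0<t<\lambda_i$. If*
$$
c^2\,\frac{\lambda_j}{t}\left(1-\frac t{\lambda_i}\right)\ell_i^2\,W(\lambda_j)^2>1, \tag{2.4}
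$$
*then $\Gamma_k'(c)^2>t/\lambda_{k+1}$.*

*Proof.* (i) Theorem 2.1 with $c=c_k$ gives $t\le t_*$, so $1\le c_k\|M(t)\|\le c_k\|M(t)\|_F$. Now use (2.2) and $t-\lambda_j\ge t-\lambda_{k+1}$.

(ii) First take $b=u_i+cu_j+\omega\sum_{l\le k,\,l\ne i}u_l$ with $\omega\ge1$. Then $p_1,\dots,p_{k+1}$ span the same space as $u_1,\dots,u_k,u_j$, and $q_1,\dots,q_{k+1}$ span the same space as $v_1,\dots,v_k,v_j$. It follows that $Aq_{k+1}=\alpha_{k+1}p_{k+1}$ and that $q_{k+1}$ is parallel to the vector $x_j$ in (2.1).

As $\omega\to\infty$,
$$
\|Ax_j\|^2-t\|x_j\|^2\to\lambda_j-t+(\lambda_i-t)\Delta_{ji}^2 ,
$$
and this limit is positive by (2.2) and (2.4). So $\alpha_{k+1}^2>t$ for some finite $\omega$.

No breakdown occurs before $\alpha_{k+1}$ is computed, so $\alpha_{k+1}$ is continuous at this $b$. We may therefore replace the zero coefficients by sufficiently small nonzero ones, keeping $c_k=c$. $\square$

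We now turn to explicit bounds. The function $D$ decreases on $[0,2]$ and increases on $[2,\infty)$, with $D(0)=0$ and $D(1)=-\pi^2/6$. Differentiation verifies that
$$
D(t)=\tfrac12\log^2t-\frac{\pi^2}3+\sum_{l\ge1}\frac{t^{-l}}{l^2},\qquad t\ge1. \tag{2.5}
$$
Thus $D$ has exactly one positive zero, $t_0=12.5951\ldots$.

For $z\ge0$, define $R(z)\ge\sqrt{t_0}$ by $D(R(z)^2)=2z$. The function $R$ is continuous and increasing, and (2.5) gives
$$
R(0)=3.5489\ldots,\qquad R(z)<\exp\sqrt{z+\pi^2/6},\qquad \lim_{z\to\infty}R(z)\,\mathrm e^{-\sqrt z}=1. \tag{2.6}
$$

We say that the singular values *decay regularly* if

- **(a)** $\sigma_j/\sigma_{j+1}$ is nonincreasing in $j$, and
- **(b)** $1/\sigma_{j+1}-1/\sigma_j$ is nondecreasing in $j$.

These conditions say that $1/\sigma_j$ is log-concave and convex, respectively.

**Theorem 2.3.** *If the singular values decay regularly, then for every $b$ and $1\le k<n$,*
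$$
\gamma_k<R\!\left(\log\frac{\sigma_1}{\sigma_2}\cdot\log^+c_k\right)\sigma_{k+1}. \tag{2.7}
$$
*In particular, $c_k\le1$ implies $\gamma_k<R(0)\sigma_{k+1}<3.549\,\sigma_{k+1}$.*

*The ratio $\sigma_1/\sigma_2$ in (2.7) may be replaced by $\sigma_N/\sigma_{N+1}$, where $\sigma_{N+1}\le\gamma_k<\sigma_N$. If only (a) holds, the same statements are true with $c_k$ replaced by $c_k\sqrt\tau$.*

*Proof.* Scale $A$ so that $\lambda_{k+1}=1$, and let $t=\gamma_k^2$. Theorem 2.1 gives $t<\lambda_1$, so $N$ exists and $N\le k$. There is nothing to prove if $t<t_0$, so assume $t\ge t_0>12$. Put
$$
\varepsilon=\log\frac{\lambda_N}{\lambda_{N+1}},\qquad T=\log t,\qquad s=\log\frac{\lambda_N}{t},\qquad w=\log\lambda_N=T+s,
$$
$$
K=k+1-N,\qquad E=K-\frac w\varepsilon,\qquad y=1-\mathrm e^{-\varepsilon/4}.
$$
We have $s>0$ and $w\ge\varepsilon$, and (a) gives $E\ge0$.

We shall prove that $c_k>\mathrm e^{D(t)/\varepsilon}$. This is the assertion with $\sigma_N/\sigma_{N+1}$, and it implies (2.7) by (a).

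*Step 1: reduction of the sum in (2.3) to one term.* Let $2\le i\le N$. By (a),
$$
|1-\lambda_{i-1}/\lambda_{l-1}|\ge|1-\lambda_i/\lambda_l|,\qquad 2\le l\le k,\ l\ne i .
$$
This pairs all but one of the factors of $\ell_{i-1}^{-1}$ with all but one of the factors of $\ell_i^{-1}$. The remaining factor of $\ell_i^{-1}$ is $1-\lambda_i/\lambda_1<1$. The remaining factor of $\ell_{i-1}^{-1}$ is $\lambda_{i-1}/\lambda_k-1\ge\lambda_i/\lambda_{k+1}-1\ge\lambda_N-1$.

Hence $\ell_{i-1}\le\ell_i/(\lambda_N-1)$. Summing a geometric series, we get
$$
\sum_{i\le N}\left(1-\frac t{\lambda_i}\right)\ell_i^2
\le\ell_N^2\left(1-\frac t{\lambda_N}+\frac1{\lambda_N(\lambda_N-2)}\right)
\le\frac{\ell_N^2}{\lambda_N}\left(t(\mathrm e^s-1)+\frac1{t-2}\right). \tag{2.8}
$$

*Step 2: an estimate for $\ell_N$.* For $u>0$, let
$$
h(u)=\log(1-\mathrm e^{-u}),\qquad g(u)=u+h(u)=\log(\mathrm e^u-1).
$$
The function $h$ is negative, increasing and concave. Moreover,
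$$
\int_0^\infty h=-\frac{\pi^2}6,\qquad \int_0^ug=D(\mathrm e^u)+\frac{\pi^2}6 . \tag{2.9}
$$

Let $\phi$ be the piecewise linear function on $[0,K]$ with $\phi(l)=\log(\lambda_N/\lambda_{N+l})$ at the integers. It is increasing and, by (a), concave. It satisfies $\phi(x)=\varepsilon x$ on $[0,1]$ and $\phi(K)=w$. Condition (a) also gives $\log(\lambda_{N-l}/\lambda_N)\ge\varepsilon l$. Therefore
$$
-\log\ell_N\ge\sum_{l\ge1}h(\varepsilon l)+\sum_{l=1}^{K-1}h(\phi(l))+\sum_{l=1}^{K-1}\phi(l).
$$

The last sum equals $\int_0^K\phi-w/2$. By concavity, each term of the first two sums is at least the corresponding integral over $[l-\frac12,l+\frac12]$. Since $h<0$, these two sums are at least $\int_{1/2}^\infty h(\varepsilon x)\,dx$ and $\int_{1/2}^Kh(\phi(x))\,dx$, respectively. Jensen's inequality gives $2\int_0^{1/2}h(\varepsilon x)\,dx\le h(\varepsilon/4)=\log y$. We obtain
$$
-\log\ell_N\ge\int_0^Kg(\phi(x))\,dx-\frac{\pi^2}{6\varepsilon}-\frac w2-\log y .
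$$

The function $\psi=(\phi^{-1})'-1/\varepsilon$ is nonnegative and nondecreasing on $[0,w]$, and its integral is $E$. As $g$ is increasing, Chebyshev's integral inequality yields
$$
\int_0^Kg(\phi(x))\,dx=\frac1\varepsilon\int_0^wg+\int_0^wg\psi
\ge\frac{D(\lambda_N)+\pi^2/6}{\varepsilon}+\frac Ew\int_0^wg .
$$
The mean of $g$ over $[0,w]$ is at least its mean over $[0,\log t_0]$, which is $\pi^2/(6\log t_0)>1/2$. Consequently,
$$
\frac{\ell_N^2}{\lambda_N}\le y^2\,\mathrm e^{-E}\,\mathrm e^{-2D(\lambda_N)/\varepsilon}. \tag{2.10}
$$

*Step 3: passing from $\lambda_N$ to $t$.* Let $\kappa=2\log(t-1)-T$. Since $t>12$, we have $\kappa>0.92\,T$. From $t\mathrm e^u-1\ge(t-1)\mathrm e^u$ for $u\ge0$, we get
$$
2D(\lambda_N)-2D(t)=2\int_0^s\log(t\mathrm e^u-1)\,du\ge s(\kappa+w)\ge s(\kappa+\varepsilon).
$$
Combining this with (2.3), (2.8) and (2.10) gives
$$
c_k^{-2}\,\mathrm e^{2D(t)/\varepsilon}\le\tau y^2\mathrm e^{-E}Z,\qquad
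Z=\frac{t}{t-1}(1-\mathrm e^{-s})\,\mathrm e^{-\kappa s/\varepsilon}+\frac{\mathrm e^{-s}}{(t-1)(t-2)} . \tag{2.11}
$$

We claim that
$$
\frac{2wy}{\varepsilon}\,Z<1. \tag{2.12}
$$
For the first term of $Z$, we use
$$
y\le1,\qquad \mathrm e^{-\kappa s/\varepsilon}\le\frac{\varepsilon}{\mathrm e\kappa s},\qquad
w\,\frac{1-\mathrm e^{-s}}s\le\frac{T+s}{1+s/2}\le T,
$$
where the last inequality holds because $T\ge2$. So this term contributes at most
$$
\frac t{t-1}\cdot\frac{2T}{\mathrm e\kappa}<\frac{12}{11}\cdot\frac{2}{0.92\,\mathrm e}<0.88
$$
to the left-hand side of (2.12). For the second term, we use $y\le\varepsilon/4$ and $w\mathrm e^{-s}\le T$. It contributes at most $T/(2(t-1)(t-2))<0.02$. This proves (2.12).

So far only (a) has been used. Since $y^2\mathrm e^{-E}\le2wy/\varepsilon$, relations (2.11) and (2.12) give $c_k\sqrt\tau>\mathrm e^{D(t)/\varepsilon}$. This is the last assertion of the theorem.

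*Step 4: removal of $\tau$.* Assume (b), and put $d_j=1/\sigma_{j+1}-1/\sigma_j$. Then $1/\sigma_{k+1+l}\ge1+ld_k$, so $\tau\le1+1/d_k$. Furthermore,
$$
1=\frac1{\sigma_N}+\sum_{j=N}^kd_j=\frac{d_N}{\mathrm e^{\varepsilon/2}-1}+\sum_{j=N}^kd_j
\le d_k\left(\frac1{\mathrm e^{\varepsilon/2}-1}+K\right).
$$
Hence $\tau\le K+(1-\mathrm e^{-\varepsilon/2})^{-1}\le K+1/y$, and
$$
\tau y\le K+1\le E+\frac{2w}\varepsilon\le\frac{2w}{\varepsilon}\,\mathrm e^{E}.
$$
By (2.12), the right-hand side of the inequality in (2.11) is now less than one. Thus $c_k>\mathrm e^{D(t)/\varepsilon}$. $\square$

**Remark 2.2.** Neither regularity condition can be dropped from the bound for $c_k\le1$.

To see this for (a), start with $\sigma_j=\mathrm e^{-j}$, fix $k\ge2$, and let $\sigma_1$ decrease to $\sigma_2$. Condition (b) is preserved, but $\ell_1\to\infty$. By Lemma 2.2(ii), $\Gamma_k(1)\to\sigma_2/\sigma_{k+1}=\mathrm e^{k-1}$.

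For (b), take $\sigma_j=j^{-\alpha}$ with $\alpha\le1/2$, fix $k$, and let $n\to\infty$. Condition (a) holds, but $\sum_j\lambda_j$ diverges, so the first column of $M(t)$ is unbounded for every $t<\lambda_1$. By Theorem 2.1, $\Gamma_k(1)\to(k+1)^\alpha$.

**Remark 2.3.** Theorem 2.3 also limits how many Ritz values, the singular values $\theta_1>\dots>\theta_k$ of $B_k$, can fall out of natural order. Let $k\le n-2$. Deleting row and column $k+1$ of the tridiagonal matrix $Q_n^TA^TAQ_n$ leaves the direct sum of $B_k^TB_k$ and a matrix of norm $\gamma_{k+1}^2$. By Cauchy interlacing, this direct sum has at least $i$ eigenvalues that are not smaller than $\lambda_{i+1}$. Hence $\sigma_{i+1}\le\theta_i\le\sigma_i$ whenever $\sigma_{i+1}>\gamma_{k+1}$.

For $\sigma_j=\mathrm e^{-\alpha j}$, it follows from (2.6) and (2.7) that fewer than $\alpha^{-1}\sqrt{\pi^2/6+\alpha\log^+c_{k+1}}$ Ritz values violate these inequalities.

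## 3. Lower bounds and sharp asymptotics

In this section, we show that Theorem 2.3 is asymptotically sharp for the severely ill-posed model. We then find the corresponding law for power decay, and finally treat right-hand sides contaminated by white noise.

### 3.1. Severely ill-posed problems

Let $\sigma_j=\mathrm e^{-\alpha j}$ and $\mu=\mathrm e^{-2\alpha}$. Theorem 2.3 gives $\Gamma_k(c)\le R(\alpha\log c)$ for $c\ge1$. Let $J\ge0$ be the least integer with $\mu^{J+1}\le(1-\mu)/2$.

**Theorem 3.1.** *Let $p\ge1$ be an integer and $0<\delta<1$. Suppose that $k\ge p+J$, $n>k+J$ and*
$$
2\alpha\log c\ge D(\mathrm e^{2\alpha p})+\alpha\log\frac{1750}{\delta(1-\mu)^5}. \tag{3.1}
$$
*Then $\Gamma_k(c)\ge\Gamma_k'(c)>\sqrt{1-\delta}\;\mathrm e^{\alpha p}$.*

*Consequently, if $G(\alpha,c)$ denotes the supremum over $k$ and $n$ of either $\Gamma_k(c)$ or $\Gamma'_k(c)$, the following statements hold.*

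*(i) If $\alpha\to0$, $c\ge1$ and $\alpha\log c\to z\in[0,\infty)$, then $G(\alpha,c)\to R(z)$. In particular, the constant $R(0)$ in Theorem 2.3 is optimal.*

*(ii) For every fixed $\alpha>0$,*
$$
\mathrm e^{-\alpha}\le\liminf_{c\to\infty}\frac{G(\alpha,c)}{\exp\sqrt{\alpha\log c}}\le\limsup_{c\to\infty}\frac{G(\alpha,c)}{\exp\sqrt{\alpha\log c}}=1 .
$$

*Proof.* Scale so that $\lambda_{k+1}=1$. We apply Lemma 2.2(ii) with
$$
i=k+1-p,\qquad j=k+1+J,\qquad t=(1-\delta)\lambda_i .
$$
Here $\lambda_i=\mathrm e^{2\alpha p}$. The choice of $J$ gives
$$
\lambda_j=\mu^J\ge\frac{1-\mu}2,\qquad
W(\lambda_j)\ge\prod_{l>J}(1-\mu^l)\ge1-\frac{\mu^{J+1}}{1-\mu}\ge\frac12 . \tag{3.2}
$$

With $h$ as in (2.9), we have
$$
-\log\ell_i=\sum_{l=1}^{k-p}h(2\alpha l)+\sum_{l=1}^{p-1}h(2\alpha l)+\alpha p(p-1).
$$
By (3.2) and $k-p\ge J$, extending the first sum to infinity lowers it by at most $\log2$. Since $h$ is increasing, $h(2\alpha l)\le\int_l^{l+1}h(2\alpha x)\,dx$. Using (2.9), we obtain
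$$
-\log\ell_i\le\log2+\frac{D(\lambda_i)}{2\alpha}-\alpha p-2\int_0^1h(2\alpha x)\,dx .
$$
The last integral is at least $\log(1-\mu)-1$, because $1-\mu^x\ge x(1-\mu)$ on $[0,1]$. Thus
$$
\ell_i^2\ge\frac{\lambda_i(1-\mu)^4}{4\mathrm e^4}\,\mathrm e^{-D(\lambda_i)/\alpha}.
$$
The left-hand side of (2.4) is therefore at least
$$
\frac{c^2\delta(1-\mu)^5}{32\,\mathrm e^4}\,\mathrm e^{-D(\lambda_i)/\alpha}.
$$
This exceeds one by (3.1), since $32\,\mathrm e^4<1750$. The first assertion follows.

The upper bounds in (i) and (ii) follow from Theorem 2.3 and (2.6).

For the lower bound in (i), fix $r\in(\sqrt2,R(z))$, and take $p=\lfloor\alpha^{-1}\log r\rfloor$ and $\delta=\alpha$. The right-hand side of (3.1) tends to $D(r^2)<2z$. So (3.1) holds for small $\alpha$, and $\liminf G\ge r$.

For the lower bounds in (ii), fix $\delta$ and, for large $c$, put
$$
z=\alpha\log c-\frac\alpha2\log\frac{1750}{\delta(1-\mu)^5},\qquad p=\lfloor\alpha^{-1}\log R(z)\rfloor .
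$$
Then (3.1) holds, so $G\ge\sqrt{1-\delta}\,\mathrm e^{-\alpha}R(z)$. The factor $\mathrm e^{-\alpha}$ can be omitted for the unbounded sequence of values of $c$ at which $\alpha^{-1}\log R(z)$ is an integer. By (2.6), $R(z)/\exp\sqrt{\alpha\log c}\to1$. It remains to let $\delta\to0$. $\square$

### 3.2. Moderately and mildly ill-posed problems

Let $\sigma_j=j^{-\alpha}$ with $\alpha>0$, and put $\nu=1/(2\alpha)$. The role of $D$ is now played by
$$
F(t)=\int_0^1\log|1-tu^{2\alpha}|\,du=\nu t^{-\nu}D_\nu(t),\qquad
D_\nu(t)=\int_0^ts^{\nu-1}\log|1-s|\,ds .
$$
The function $F$ is continuous, and it is negative on $(0,2]$. It is strictly increasing on $[2,\infty)$, because there $tF'(t)=\nu(\log(t-1)-F(t))>0$. Writing $\log|1-s|=\log s+\log|1-1/s|$ shows that
$$
F(t)=\log t-2\alpha+o(1),\qquad t\to\infty. \tag{3.3}
$$
For $z\ge0$, we can therefore define $R_\alpha(z)>\sqrt2$ by $F(R_\alpha(z)^2)=z$.

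**Lemma 3.2.** *Uniformly for $1\le i\le k$, with a constant depending only on $\alpha$,*
$$
\log\ell_i=-(k+1)F(\lambda_i/\lambda_{k+1})+\mathcal O(\log(k+1)).
$$

*Proof.* Let $f(x)=\log|1-(x/i)^{2\alpha}|$. Then
$$
-\log\ell_i=\sum_{1\le l\le k,\ l\ne i}f(l),\qquad \int_0^{k+1}f=(k+1)F(\lambda_i/\lambda_{k+1}).
$$
For $u\ge0$, the quantity $|1-u^{2\alpha}|$ is at least a positive constant times $\min(1,|1-u|)$. Hence, on $[0,k+1]$,
$$
\log\min(1,|x-i|)-\mathcal O(\log(k+1))\le f(x)\le2\alpha\log(k+1).
$$
So $\int_{i-1}^{i+1}f$ and the values of $f$ at the integers other than $i$ are $\mathcal O(\log(k+1))$. On each of $[0,i-1]$ and $[i+1,k+1]$, the function $f$ is monotone, so there the sum and the integral differ by $\mathcal O(\log(k+1))$. $\square$

**Theorem 3.3.** *Fix $\alpha>0$ and $z\ge0$. Let $k\to\infty$, $n/k\to\infty$ and $k^{-1}\log c\to z$. If $\alpha\le1/2$, assume also that $\log n=o(k)$. Then*
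$$
\lim\Gamma_k(c)=\lim\Gamma_k'(c)=R_\alpha(z).
$$
*The inequality $\limsup\Gamma_k(c)\le R_\alpha(z)$ does not require $n/k\to\infty$. The constant $R_\alpha(0)$ increases strictly with $\alpha$, from $\sqrt2$ as $\alpha\to0$ to $R(0)$ as $\alpha\to\infty$.*

*Proof.* Scale so that $\lambda_{k+1}=1$. We have $\tau\le n$, and also $\tau\le1+(k+1)/(2\alpha-1)$ if $\alpha>1/2$. Thus $\log\tau=o(k)$.

If $t=\gamma_k^2\ge2$, then (2.3), Lemma 3.2 and the monotonicity of $F$ give
$$
(k+1)F(t)\le\log c_k+\tfrac12\log\tau+\mathcal O(\log(k+1)). \tag{3.4}
$$
This proves the upper bound.

For the lower bound, fix $2<t<t_1<R_\alpha(z)^2$. Take $i=\lfloor(k+1)t_1^{-\nu}\rfloor$ and $j=\min(n,k^2)$. Then $\lambda_i\to t_1$, $\lambda_j\ge k^{-2\alpha}$, and
$$
W(\lambda_j)\ge\big(1-(k/j)^{2\alpha}\big)^k=\mathrm e^{-o(k)} .
$$
By Lemma 3.2, the left-hand side of (2.4) is at least $\exp(2k(z-F(t_1))-o(k))$, which tends to infinity. Hence $\Gamma_k'(c)^2>t$ for large $k$.

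Finally, $R_\alpha(0)^2$ is the unique positive zero of $D_\nu$. Since $\log|1-s|$ has the sign of $s-2$ for $s>0$, we have
$$
D_{\nu'}(t)>2^{\nu'-\nu}D_\nu(t),\qquad \nu'>\nu .
$$
So this zero decreases strictly with $\nu$. As $\nu\to0$, the function $D_\nu$ tends pointwise to $D$, and the zero tends to $t_0$. As $\nu\to\infty$, we have $F(t)\to\log(t-1)>0$ for every fixed $t>2$, and the zero tends to $2$. $\square$

**Remark 3.1.** Since $F(2)<0$, Lemma 3.2 shows that $\max_i\ell_i$ grows exponentially in $k$. This quantity is a factor in the estimate of [6, Theorem 3.2]. By contrast, under the hypotheses of Theorem 3.3, the worst case for fixed $c$ tends to a constant.

Elementary integration gives $R_{1/2}(0)=2.142\ldots$ and $R_1(0)=2.504\ldots$. In this limit, mildly ill-posed problems have a smaller worst case than moderately ill-posed ones. Letting $\alpha\to\infty$ shows that the constant $R(0)$ in Theorem 2.3 is optimal even within the moderately ill-posed models.

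### 3.3. Problems with white noise

The right-hand sides constructed above are adversarial. We now show that the slow growth found in Sections 3.1 and 3.2 already occurs when a single coefficient of the Picard model vanishes. We also show that white noise prevents any faster growth.

**Theorem 3.4.** *Fix $\alpha>0$, and let $e\sim\mathcal N(0,\eta^2I)$. Let $\zeta=\log(1/\eta)\to\infty$, with $n\ge\zeta$ and $\log n=o(\zeta)$. Put*
$$
\Psi=\max_{1\le k<n}\frac{\gamma_k}{\sigma_{k+1}},\qquad
Y=\begin{cases}\dfrac{\log\Psi}{\sqrt{\alpha\zeta}}&\text{if }\sigma_j=\mathrm e^{-\alpha j},\\[3mm]
\dfrac{2\alpha\log\zeta}{\zeta}\,\Psi^{1/\alpha}&\text{if }\sigma_j=j^{-\alpha}.\end{cases}
$$

*(i) For every $\delta>0$, the probability that $Y\le1+\delta$ tends to one, uniformly over all $\hat b$ with $\max_{j\le n}|u_j^T\hat b|\le1$.*

*(ii) If $u_1^T\hat b=0$ and $|u_j^T\hat b|=\sigma_j^{1+\beta}$ for $2\le j\le n$, with $\beta>0$ fixed, then $Y\to1$ in probability.*

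*Proof.* Apply Markov's inequality to $\sum_{j\le n}(u_j^Te)^2$, and note that each $b_j$ has a density bounded by $1/(\eta\sqrt{2\pi})$. With probability at least $1-2/n$, we get
$$
\max_{j\le n}|u_j^Te|\le n\eta,\qquad \min_{j\le n}|b_j|\ge\eta/n^2 . \tag{3.5}
$$
We work on this event. Then $\log c_k\le(1+o(1))\zeta$, uniformly in $k$ and $\hat b$.

(i) For $\sigma_j=\mathrm e^{-\alpha j}$, the claim follows from (2.6) and (2.7).

For $\sigma_j=j^{-\alpha}$, put $r=(\gamma_k/\sigma_{k+1})^{1/\alpha}$, and note that $r<k+1$. Suppose that $r>(1+\delta)\zeta/(2\alpha\log\zeta)$. Then (3.3) gives
$$
(k+1)F(r^{2\alpha})\ge(1+\delta-o(1))\zeta .
$$
On the other hand, (3.4) holds for all $k$ and $n$, and its right-hand side is at most $(1+o(1))\zeta$ because $\tau\le n$ and $k+1\le n$. This is a contradiction for large $\zeta$.

(ii) Fix $\delta\in(0,1)$, and choose
$$
k=\left\lfloor(1-\delta)\sqrt{\zeta/\alpha}\right\rfloor\qquad\text{or}\qquad
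k=\left\lfloor\frac{(1-\delta)\zeta}{2\alpha\log\zeta}\right\rfloor
$$
for the two models, respectively. In both cases $k=o(\zeta)$, and for large $\zeta$,
$$
\ell_1\ge\prod_{l=2}^k\frac{\lambda_l}{\lambda_1}\ge\mathrm e^{-(1-\delta)\zeta}.
$$

We also have $\max_l\ell_l\le\mathrm e^{\mathcal O(k)}$ and $W(\lambda_{k+1})\ge\mathrm e^{-\mathcal O(k)}$. For exponential decay, both estimates follow from $\prod_{l\ge1}(1-\mu^l)>0$. For power decay, the first follows from Lemma 3.2. The second follows from $\log W(\lambda_{k+1})\ge(k+1)F(1)$, which holds because $\log(1-u^{2\alpha})$ is negative and decreasing on $(0,1)$.

By (3.5), $|b_1|\le\mathrm e^{-\zeta+o(\zeta)}$. Moreover, $|\log\sigma_l|=o(\zeta)$ for $l\le k+1$, and hence $|\log|b_l||=o(\zeta)$ for $2\le l\le k+1$, uniformly in $l$. Now (2.2) gives
$$
|\Delta_{k+1,1}|\ge\mathrm e^{\delta\zeta-o(\zeta)},\qquad
\max_{2\le l\le k}|\Delta_{k+1,l}|\le\mathrm e^{o(\zeta)} .
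$$
So the angle between $x_{k+1}\in\mathcal K_k^\perp$ and $\mathrm{span}\{v_1\}$ tends to zero, and $\gamma_k\ge(1-o(1))\sigma_1$. It follows that $\Psi\ge(1-o(1))\sigma_1/\sigma_{k+1}$, which gives $Y\ge1-\delta-o(1)$. Together with (i), this proves (ii). $\square$

**Remark 3.2.** In the example of Theorem 3.4(ii), at the iteration used in the proof, $c_k=\eta^{-1+o(1)}$. A bound linear in $c_k$ is therefore of order $\eta^{-1+o(1)}$. The actual loss $\Psi$ is
$$
\exp\left((1+o(1))\sqrt{\alpha\log(1/\eta)}\right)\qquad\text{or}\qquad
\left(\frac{(1+o(1))\log(1/\eta)}{2\alpha\log\log(1/\eta)}\right)^{\alpha}
$$
for exponential and power decay, respectively. In this respect, severely ill-posed problems are the most sensitive to a vanishing coefficient.

**Remark 3.3.** Suppose that $|u_j^T\hat b|$ is nonincreasing, as in the full Picard model. For $i\le k<j$, the event (3.5) gives $|b_j|\le|b_i|+2n\eta$. Hence $c_k\le1+2n^3$ for all $k$, whatever the value of $\eta>0$.

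For $\sigma_j=j^{-\alpha}$ and $\log n=o(k)$, Theorem 3.3 then gives $\gamma_k\le(R_\alpha(0)+o(1))\sigma_{k+1}$ with probability at least $1-2/n$. This covers mildly ill-posed problems, and it uses the actual Gaussian coefficients in place of the customary idealization $|u_j^Te|\approx\eta$.

## 4. Conclusions

For simple singular values, we have characterized the best possible bound for $\gamma_k$ in terms of the singular values and the coefficient ratio $c_k$. Under regular decay, the dilogarithm estimate (1.2) holds for every matrix size and iteration. It shows that $c_k\le1$ alone guarantees $\gamma_k<3.549\,\sigma_{k+1}$.

The lower bounds show how far such estimates can go. For exponential decay, the linear factor $c_k$, which is necessary for the subspace angles, can be reduced to $\exp\sqrt{\alpha\log c_k}$ in order of magnitude, and no further. The same holds for the diagonal entries $\alpha_{k+1}$. For power decay, Theorem 3.3 gives the exact limiting worst case.

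Our results concern the rank $k$ approximations and do not by themselves bound the errors of the LSQR iterates. The constants $R(0)$ and $R_\alpha(0)$ are optimal when only $c_k$ is prescribed, so smaller constants may hold for right-hand sides that follow the Picard model exactly.
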